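\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\begin{document}

\title{Null controllability for stochastic fourth order parabolic systems coupled through the diffusion terms:\\ sign-changing and random couplings}
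\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of backward stochastic fourth order parabolic equations with one control, coupled through the diffusion terms. For cascades of any length with bounded deterministic coefficients and space-independent diagonal potentials, we prove null controllability whenever the couplings are simultaneously nonzero on a set of times of positive measure. Nothing is assumed about their sign, regularity or spatial support. For two equations, or for time-independent couplings, the condition is also necessary. The main tool is a spectral inequality with an arbitrary nonzero bounded weight, which may change sign.

We also treat two equations with bounded random coefficients, when the coupling has one sign and is bounded away from zero on an open set. The system is null controllable if this set meets the control region. The set may lie anywhere if the controlled equation has a deterministic potential and its state does not enter the other equation. One-dimensional examples show that neither of these two conditions can be omitted.
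\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. For a Banach space $X$, we use the spaces $L^2_{\mathcal F_t}(\Omega;X)$, $L^2_{\mathbb F}(0,T;X)$ and $L^\infty_{\mathbb F}(0,T;X)$ of random variables and adapted processes defined in \cite[Section 2.6]{LZ}.

Let $G\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$, and let $G_0\subset G$ be nonempty and open. Put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. For $m\ge2$, let $e_1,\dots,e_m$ be the standard basis of $\R^m$ and let $\HH=L^2(G)^m$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ stand for the $L^2$ norm and inner product in the space variable.

We consider the backward system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
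&dy-\Delta^2y\,dt=(Ay+BY+\chi_{G_0}u\,e_m)\,dt+Y\,dW(t)&&\text{in }Q,\\
&y=\frac{\partial y}{\partial\nu}=0&&\text{on }\Sigma,\\
&y(T)=y^T&&\text{in }G,
\end{aligned}\right.
\end{equation}
where $A=(a_{ij})$ and $B=(b_{ij})$ are $m\times m$ matrices with entries in $L^\infty_{\mathbb F}(0,T;L^\infty(G))$. The scalar control $u\in L^2_{\mathbb F}(0,T;L^2(G_0))$ acts on the last equation only. For each $y^T\in L^2_{\mathcal F_T}(\Omega;\HH)$ there is a unique weak solution $(y,Y)$, see \cite[Chapter 4]{LZ}.

\begin{definition}
System \eqref{eq:sys} is null controllable at time $T$ if every $y^T\in L^2_{\mathcal F_T}(\Omega;\HH)$ admits a control $u$ for which $y(0)=0$, $\mathbb P$-a.s.
\end{definition}

Wang \cite{Wang} proved null controllability for $m=2$ when the control reaches the first equation through the term $a_{12}y_2$, with $a_{12}$ of one sign and bounded away from zero on an open subset of $G_0$. Whether a term $b_{12}Y_2$ can play the same role is left open in \cite[Remark 1.3]{Wang}. We ask a more precise question: \emph{exactly which couplings through the diffusion terms transmit the control?} For a coupling through the state, both sign and location matter. In the following class of systems, neither does.

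\begin{assumption}\label{as:det}
The matrices $A$ and $B$ are deterministic, $a_{ij}=0$ for $j>i$, each $a_{ii}$ is independent of $x$, and $b_{ij}=0$ for $j>i+1$. We write $q_i=b_{i,i+1}$ for $1\le i\le m-1$.
\end{assumption}

Thus the only link from equation $i+1$ to equation $i$ is the term $q_iY_{i+1}$. Our main result reads as follows.

\begin{theorem}\label{th:det}
Under Assumption \ref{as:det}, system \eqref{eq:sys} is null controllable at time $T$ if
\begin{equation}\label{eq:cond}
\int_0^T\prod_{i=1}^{m-1}\|q_i(t)\|\,dt>0 .
\end{equation}
If $m=2$, or if the $q_i$ do not depend on $t$, then \eqref{eq:sys} is null controllable at time $T$ if and only if none of the $q_i$ is the zero element of $L^\infty(Q)$.
\end{theorem}

In particular, the $q_i$ may take both signs in every ball. They may also be supported in nowhere dense sets of positive measure that are disjoint from each other and from $G_0$.

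Our second result allows random couplings and space-dependent potentials, at the price of a local sign condition.

\begin{assumption}\label{as:ran}
We have $m=2$, and for some nonempty open set $G_1\subset G$ and some $\sigma>0$, one of the functions $\pm b_{12}$ is at least $\sigma$ a.e.\ in $\Omega\times(0,T)\times G_1$.
\end{assumption}

\begin{theorem}\label{th:ran}
Under Assumption \ref{as:ran}, system \eqref{eq:sys} is null controllable at time $T$ in each of the following cases:
\begin{enumerate}
\item[(i)] $G_1\cap G_0\ne\emptyset$;
\item[(ii)] $a_{12}=0$ and $a_{22}$ is deterministic.
\end{enumerate}
\end{theorem}

Case (i) answers the question of \cite{Wang}. In case (ii) the set $G_1$ is arbitrary and the other six coefficients may be random. Both restrictions in (ii) are needed.

\begin{theorem}\label{th:neg}
Let $G=(-3,3)$, $G_0=(2,3)$ and $T>0$. Each of the following classes contains coefficients satisfying Assumption \ref{as:ran} for which \eqref{eq:sys} is not null controllable at time $T$:
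\begin{enumerate}
\item[(a)] $A$ and $B$ are deterministic;
\item[(b)] $a_{12}=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $m\ge3$ and time-dependent couplings, we prove only that \eqref{eq:cond} is sufficient. It cannot be weakened to $q_i\ne0$ for all $i$, as shown in Section \ref{sec:null}. We do not know whether Theorem \ref{th:det} holds for general bounded potentials $a_{ii}(t,x)$.
\end{remark}

The adjoint of \eqref{eq:sys} is the forward system
\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
&dz+\Delta^2z\,dt=-A^\top z\,dt-B^\top z\,dW(t)&&\text{in }Q,\\
&z=\frac{\partial z}{\partial\nu}=0&&\text{on }\Sigma,\\
&z(0)=z^0\in\HH .
\end{aligned}\right.
\end{equation}
It has a unique weak solution in $L^2_{\mathbb F}(\Omega;C([0,T];\HH))\cap L^2_{\mathbb F}(0,T;H_0^2(G)^m)$, see \cite[Chapter 3]{LZ}. The positive results follow by duality from the next estimate.

\begin{theorem}\label{th:obs}
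Suppose that Assumption \ref{as:det} and \eqref{eq:cond} hold, or that the hypotheses of Theorem \ref{th:ran} hold. Then there is $C>0$ such that every solution of \eqref{eq:adj} satisfies
\begin{equation}\label{eq:obs}
\E\|z(T)\|^2\le C\,\E\int_0^T\|\chi_{G_0}z_m(t)\|^2dt .
\end{equation}
\end{theorem}

Throughout, $C$ is a positive constant that may change at each occurrence. It never depends on the solution or on the large parameters $k$ and $s$.

Let us describe earlier work. For two deterministic heat equations coupled by a term $q(x)y_2$ supported away from the control region, null controllability is known for $q\ge0$ under geometric control conditions \cite{AL}. If $q$ changes sign, then already on an interval approximate controllability can fail \cite{BO}, and null controllability can require a positive minimal time \cite{ABGT}. So Theorem \ref{th:det} has no analogue for couplings through the state.

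For stochastic equations, the Carleman method goes back to \cite{TZ} for general second order operators, and was developed for fourth order operators in several dimensions in \cite{LW,Wang}. Backward cascades coupled through the states inside the control region are treated in \cite{F23,BEM}. The closest works concern heat equations coupled through the diffusion terms. Fadili and Maniar \cite{FM} treat two equations under a local sign condition, and Theorem \ref{th:ran}(i) is a fourth order counterpart of their result. Fadili \cite{F26} characterizes null controllability by a rank condition when $A$ and $B$ are arbitrary constant matrices. These works do not cover variable couplings without a sign condition.

The proof of Theorem \ref{th:det} rests on a new spectral inequality. Let $\cA=\Delta^2$ with domain $D(\cA)=H^4(G)\cap H^2_0(G)$, eigenvalues $0<\mu_1\le\mu_2\le\cdots$ and orthonormal eigenfunctions $\phi_i$. Let $\Pi_k$ be the orthogonal projection onto $E_k=\operatorname{span}\{\phi_i:\mu_i\le k^4\}$.

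\begin{theorem}\label{th:spec}
For every nonzero real $q\in L^\infty(G)$ and every $\eps>0$, there is $C>0$ such that
\begin{equation}\label{eq:spec}
\|f\|\le e^{Ck}\,\|\Pi_{k^{1+\eps}}(qf)\|\qquad\text{for all }k\ge C\text{ and }f\in E_k .
\end{equation}
\end{theorem}

\begin{remark}
Without the projection, \eqref{eq:spec} is a spectral inequality from a measurable set, of the type studied in \cite{AEWZ}. The new point is that no cancellation can push the whole product $qf$ to high frequencies. One cannot take $\eps=0$. Indeed, for $G=(-1,1)$ and $q(x)=x$, the map $f\mapsto\Pi_k(qf)$ exchanges the even and odd parts of $E_k$, so it has a kernel whenever $\dim E_k$ is odd.
\end{remark}

\begin{remark}
We borrow several ideas. That an analytic function with growth exponent $k$ varies slowly at most points, at scales below $1/k$, goes back to Donnelly and Fefferman \cite{DF}. Lemma \ref{lem:CT} uses the argument of Combes and Thomas \cite{CT}. Lemma \ref{lem:iter} is a variant of the Lebeau--Robbiano iteration \cite{LR}, in the direct form of \cite{Miller,PW}. That a diffusion term can be detected from a distant observation is known, in qualitative form, from inverse source problems \cite{LLQW}.
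\end{remark}

Section \ref{sec:pre} collects preliminary results. Theorem \ref{th:spec} is proved in Section \ref{sec:spec} and Theorem \ref{th:obs} in Section \ref{sec:obs}. Section \ref{sec:null} contains the proofs of Theorems \ref{th:det}--\ref{th:neg}. The construction needed for Theorem \ref{th:neg}(b) is in the appendix.

\section{Preliminary results}\label{sec:pre}

All equations on $G$ carry the boundary conditions of \eqref{eq:adj}. For a solution of \eqref{eq:adj}, write
\[
\cN(t)=\E\|z(t)\|^2,\qquad \cO=\E\int_0^T\|\chi_{G_0}z_m(t)\|^2dt .
\]
It\^o's formula and Gronwall's inequality give
\begin{equation}\label{eq:energy}
\cN(t')\le e^{C(t'-t)}\cN(t),\qquad 0\le t\le t'\le T .
\end{equation}

\begin{lemma}\label{lem:iter}
Let $J_0\subset(0,T)$ have positive measure, let $h_0>0$, and let $0\le\beta_0<\beta_1<\beta_0+1$. Suppose that every solution of \eqref{eq:adj} satisfies
\begin{equation}\label{eq:step}
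\cN(\tau+h)\le e^{-h^{-\beta_0}}\cN(\tau)+e^{h^{-\beta_1}}\cO
\end{equation}
for all $\tau\in J_0$ and $0<h\le\min\{h_0,T-\tau\}$. Then \eqref{eq:obs} holds.
\end{lemma}

\begin{proof}
We may assume that $J_0$ is compact. Choose $1<\gamma<1/(\beta_1-\beta_0)$ and put $h_i=ci^{-\gamma}$, with $0<c\le h_0$ so small that $\sum_{i\ge1}h_i<|J_0|$. Define
\[
t_0=T,\qquad t_i=\max\big(J_0\cap[0,t_{i-1}-h_i]\big).
\]
Each step removes a part of $J_0$ of measure at most $h_i$, so every $t_i$ is well defined. Put $S_i=\sum_{l\le i}h_l^{-\beta_0}$. Using \eqref{eq:step} on $[t_l,t_l+h_l]$ and \eqref{eq:energy} on $[t_l+h_l,t_{l-1}]$, we get
\[
\cN(T)\le e^{CT}\Big(e^{-S_i}\cN(t_i)+\cO\sum_{l=1}^i\exp\big(h_l^{-\beta_1}-S_{l-1}\big)\Big).
\]
Now $S_i$ grows like $i^{\gamma\beta_0+1}$, and $\gamma\beta_1<\gamma\beta_0+1$. Hence the series converges, and the first term tends to zero as $i\to\infty$.
\end{proof}

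A family of seminorms $(\pi_t)_{0\le t\le T}$ on $L^2(G)^d$ is called \emph{admissible} if $\pi_t(w)^2=(R(t)w,w)$, where the operators $R(t)$ are deterministic, self-adjoint, nonnegative, uniformly bounded and weakly measurable in $t$.

\begin{lemma}\label{lem:ito}
Let $M\in L^\infty(Q;\R^{d\times d})$ be deterministic, and let $U(t,\tau)$ be the evolution operator of $v_t+\Delta^2v+Mv=0$. Given an admissible family $(\pi_t)$, define the admissible family
\begin{equation}\label{eq:p}
p_\tau(w)^2=\int_\tau^T\pi_t\big(U(t,\tau)w\big)^2dt .
\end{equation}
If $dz+(\Delta^2z+Mz)\,dt=g\,dW(t)$ with $g\in L^2_{\mathbb F}(0,T;L^2(G)^d)$, then for every $\tau\in[0,T]$,
\[
\E\int_\tau^T\pi_t(z(t))^2dt=\E\,p_\tau(z(\tau))^2+\E\int_\tau^Tp_t(g(t))^2dt .
\]
\end{lemma}

\begin{proof}
We have $z(t)=U(t,\tau)z(\tau)+\int_\tau^tU(t,r)g(r)\,dW(r)$. By the It\^o isometry,
\[
\E\,\pi_t(z(t))^2=\E\,\pi_t\big(U(t,\tau)z(\tau)\big)^2+\E\int_\tau^t\pi_t\big(U(t,r)g(r)\big)^2dr .
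\]
Integrate in $t$ and exchange the order of integration.
\end{proof}

We use the spectral inequality of Le Rousseau and Robbiano \cite[Theorem 1.3]{LRR}: for each nonempty open $\omega\subset G$,
\begin{equation}\label{eq:LRR}
\|f\|\le Ce^{Ck}\|\chi_\omega f\|,\qquad k>0,\ f\in E_k .
\end{equation}
Below, $D_r$ is the open disc in $\mathbb C$ with center $0$ and radius $r$.

\begin{lemma}\label{lem:ana}
For each $x_0\in G$ there are $r_0,C>0$, with $x_0+[-4r_0,4r_0]^n\subset G$, such that every $f\in E_k$, $k\ge1$, extends holomorphically to $x_0+D_{4r_0}^n$ and satisfies $|f|\le e^{Ck}\|f\|$ there.
\end{lemma}

\begin{proof}
For $f=\sum c_j\phi_j$, put $F(r,x)=\sum c_j\exp(e^{i\pi/4}\mu_j^{1/4}r)\phi_j(x)$. Then $(\partial_r^4+\Delta^2)F=0$ in $(-1,1)\times G$, and the $L^2$ norm of $F$ on this set is at most $2e^k\|f\|$. The operator is elliptic with constant coefficients. The interior analyticity estimates at $(0,x_0)$ therefore give $|\partial^\alpha f(x_0)|\le C^{|\alpha|+1}\alpha!\,e^k\|f\|$ for all $\alpha$, which proves the claim.
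\end{proof}

The rest of this section is needed only for Theorem \ref{th:ran}. Let $\mathcal W=H^1(\R;L^2(G))\cap L^2(\R;D(\cA))$. The Carleman estimate \cite[Theorem 1.3]{Wang}, used on the time interval $(0,2)$ with zero diffusion term and a fixed parameter $\lambda$, contains the following statement. For each nonempty open $\omega\subset G$ there is a positive $\psi\in C^\infty(\overline G)$ such that, with $\vartheta=\exp(-s\psi(x)/\sqrt{t(2-t)})$,
\begin{equation}\label{eq:wang}
s^6\int\|\vartheta w\|^2dt\le C\int\Big(\|\vartheta(w_t+\Delta^2w)\|^2+s^7\|\chi_\omega\vartheta w\|^2\Big)dt
\end{equation}
for all large $s$ and all $w\in\mathcal W$ vanishing for $|t-1|>1/2$.

We need a stochastic version with the stationary weight $\theta=e^{-s\psi}$ and without derivatives of the diffusion term. For related estimates obtained by duality, see \cite{Liu,EOR}. Write $\tn{X}^2=\E\int\|X(t)\|^2dt$, the integral being over the time interval on which $X$ is defined.

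\begin{lemma}\label{lem:carl}
Let $F,g\in L^2_{\mathbb F}(t_0,t_1;L^2(G))$, and let $Z$ solve $dZ+\Delta^2Z\,dt=F\,dt+g\,dW(t)$ with $Z(t_0)=Z(t_1)=0$. For large $s$, with constants independent of $t_0$ and $t_1$,
\[
s^3\tn{\theta Z}+s\tn{\Delta(\theta Z)}\le C\big(\tn{\theta F}+s^2\tn{\theta g}+s^{7/2}\tn{\chi_\omega\theta Z}\big).
\]
\end{lemma}

\begin{proof}
For $|t-1|\le1/s$ the weights $\vartheta$ and $\theta$ are uniformly comparable. By translation, \eqref{eq:wang} holds with $\theta$ in place of $\vartheta$ if $w$ is supported in any time interval of length $2/s$. Take $\zeta\in C_0^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\zeta(\cdot-l)^2=1$, apply this estimate to $\zeta(st-l)w$, and sum over $l$. The error is at most $Cs^2\int\|\theta w\|^2dt$ and can be absorbed. Thus \eqref{eq:wang} holds with the weight $\theta$ for all $w\in\mathcal W$.

Next, for $v\in H^2_0(G)$,
\begin{equation}\label{eq:garding}
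(\Delta v,\Delta(\theta^2v))\ge\tfrac12\|\Delta(\theta v)\|^2-C_1s^4\|\theta v\|^2 .
\end{equation}
Indeed, $\theta\Delta v$ and $\theta^{-1}\Delta(\theta^2v)$ both differ from $\Delta(\theta v)$ by at most $C(s|\nabla(\theta v)|+s^2|\theta v|)$, and $\|\nabla(\theta v)\|^2\le\|\theta v\|\|\Delta(\theta v)\|$.

Extend $Z$, $F$ and $g$ by zero to $t\in\R$. Put $\mu=2C_1s^4$, and let $R$ solve $dR+(\Delta^2+\mu)R\,dt=g\,dW(t)$ with $R=0$ for $t\le t_0$. It\^o's formula and \eqref{eq:garding} give $\mu\tn{\theta R}^2\le\tn{\theta g}^2$. The difference $w=Z-R$ solves $w_t+\Delta^2w=F+\mu R$, so it lies in $\mathcal W$ almost surely, by maximal regularity. Applying the deterministic estimate to $w$ and taking expectations gives the bound for $s^3\tn{\theta Z}$. Finally, It\^o's formula and \eqref{eq:garding} yield
\[
\tn{\Delta(\theta Z)}^2\le2C_1s^4\tn{\theta Z}^2+2\tn{\theta Z}\,\tn{\theta F}+\tn{\theta g}^2,
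\]
which gives the bound for the second term.
\end{proof}

\section{Proof of the spectral inequality}\label{sec:spec}

We shall find a small ball in which $f$ is almost constant and not too small, and in which $q$ has one sign outside a small fraction of the volume. We then test $qf$ against a bump function in this ball, after removing the high frequencies of the bump. Two lemmas are needed.

Put $I=[-1,1]$ and $M_rf(x)=\max\{|f(x+\zeta)|:\zeta\in\mathbb C^n,\ |\zeta|_\infty\le r\}$.

\begin{lemma}\label{lem:slow}
Let $0<\gamma<1$. Let $f$ be holomorphic in $D_4^n$, with $|f|\le1$ and $\max_{I^n}|f|\ge e^{-N}$. Then for $0<r\le1$,
\[
\int_{I^n}\big|\log|f|\big|\,dx\le CN,\qquad\int_{I^n}\log\frac{M_rf(x)}{|f(x)|}\,dx\le CNr^\gamma,
\]
where $C$ depends only on $n$ and $\gamma$.
\end{lemma}

\begin{proof}
First let $u\le0$ be subharmonic in $D_4$, and let $x_*\in I$ satisfy $u(x_*)>-\infty$. By the Riesz decomposition \cite[Section 4.5]{Ran}, $-u$ is the sum of a nonnegative harmonic function and the Green potential of a positive measure $\mu$. Hence in $D_3$,
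\[
-u(z)=H(z)+\int_{D_3}\log\frac{|16-z\bar\zeta|}{4|z-\zeta|}\,d\mu(\zeta),
\]
where $H\ge0$ is harmonic. The kernel has a positive lower bound for $z\in I$ and $\zeta\in D_3$, so $H(x_*)+\mu(D_3)\le C|u(x_*)|$. By Harnack's inequality, on $\overline{D_2}$ we have
\[
u(z)=\int_{D_3}\log|z-\zeta|\,d\mu(\zeta)+\widetilde H(z),\qquad|\widetilde H|+|\nabla\widetilde H|\le C|u(x_*)| .
\]
For $|w|\le r$,
\[
\log|x+w-\zeta|-\log|x-\zeta|\le\log\Big(1+\frac r{|x-\zeta|}\Big)\le\frac{r^\gamma}{\gamma|x-\zeta|^\gamma}.
\]
Integrating over $x\in I$, and recalling that $x_*$ is arbitrary, we obtain
\begin{equation}\label{eq:1d}
\int_I|u|\,dx\le C\inf_I|u|,\qquad\int_I\Big(\sup_{|w|\le r}u(x+w)-u(x)\Big)dx\le Cr^\gamma\int_I|u|\,dx .
\end{equation}

Now let $u_0=\log|f|$. The first inequality in \eqref{eq:1d}, used in each variable in turn, gives $\int_{I^n}|u_0|\le C\inf_{I^n}|u_0|\le CN$. Define
\[
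u_j(z)=\max_{|w_1|,\dots,|w_j|\le r}u_0(z_1+w_1,\dots,z_j+w_j,z_{j+1},\dots,z_n).
\]
Then $u_0\le u_j\le0$ and $u_n=\log M_rf$. Fix all variables except $z_j$ in $I$. As a function of $z_j\in D_4$, $u_{j-1}$ is an upper semicontinuous supremum of subharmonic functions, hence subharmonic. It can be identically $-\infty$ only for a null set of the other variables. The second inequality in \eqref{eq:1d} gives
\[
\int_{I^n}(u_j-u_{j-1})\,dx\le Cr^\gamma\int_{I^n}|u_{j-1}|\,dx\le CNr^\gamma .
\]
Summation over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:CT}
Let $N\ge1$ be an integer and $\Psi(\zeta)=(1-e^{-\zeta^N})/\zeta$. There is $C>0$ with the following property. If $x_*\in G$, $K\ge1$, $L\ge CK$ and $\varrho(x)=\exp\sqrt{1+K^2|x-x_*|^2}$, then
\[
\|\varrho\,\Psi(L^{-4}\cA)w\|\le C\|\varrho w\|,\qquad w\in L^2(G).
\]
\end{lemma}

\begin{proof}
Put $\cA_L=L^{-4}\cA$. Multiplication by $\varrho^{\pm1}$ preserves $D(\cA)$, and $|\partial^\alpha\log\varrho|\le CK^{|\alpha|}$ for $1\le|\alpha|\le4$. Elliptic regularity and interpolation give $\|w\|_{H^j}\le CL^j\|(1+\cA_L)w\|$ for $w\in D(\cA)$ and $0\le j\le4$. Therefore $\varrho\cA_L\varrho^{-1}=\cA_L+R$, where
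\[
\|Rw\|\le CL^{-4}\sum_{j=0}^3K^{4-j}\|w\|_{H^j}\le C\frac KL\|(1+\cA_L)w\| .
\]
Let $\mathcal S$ be the closed sector $|\arg(\zeta+1)|\le\pi/(4N)$. For $\zeta\in\partial\mathcal S$ and $a\ge0$ we have $|\zeta-a|\ge c(1+a+|\zeta|)$ with $c>0$. If $K/L$ is small, $R(\zeta-\cA_L)^{-1}$ thus has norm at most $1/2$, and a Neumann series gives
\[
\|\varrho(\zeta-\cA_L)^{-1}\varrho^{-1}\|_{L^2\to L^2}\le\frac C{1+|\zeta|},\qquad\zeta\in\partial\mathcal S .
\]
The function $\Psi$ is entire. It is bounded by $C/(1+|\zeta|)$ on $\mathcal S$, because $\operatorname{Re}\zeta^N\ge0$ for large $\zeta\in\mathcal S$. The claim follows from Cauchy's formula
\[
\Psi(\cA_L)=\frac1{2\pi i}\int_{\partial\mathcal S}\Psi(\zeta)(\zeta-\cA_L)^{-1}d\zeta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spec}]
After multiplying $q$ by a nonzero constant, we may assume that $|q|\le1$ and that $S=\{q\ge\sigma\}$ has positive measure for some $\sigma>0$. Let $\mathcal B_r(x)$ denote the ball with center $x$ and radius $r$. By the theorems of Lebesgue and Egorov, there is $S'\subset S$ of positive measure such that
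\begin{equation}\label{eq:dens}
\sup_{x\in S'}r^{-n}|\mathcal B_r(x)\setminus S|\to0\quad\text{as }r\to0 .
\end{equation}
Let $x_0\in S'$ be a density point of $S'$, take $r_0$ from Lemma \ref{lem:ana}, and put $\mathcal K=x_0+r_0I^n$. Then $|S'\cap\mathcal K|>0$. Set
\[
K=k^{1+\eps/3},\qquad L=k^{1+2\eps/3}.
\]
Fix $\gamma<1$ with $\gamma(1+\eps/3)>1$, and an integer $N$ with $4N\eps/3\ge2$. Let $f\in E_k$ with $\|f\|=1$. All limits below are taken as $k\to\infty$ and are uniform in $f$.

{\bf Step 1}. We choose the center of the ball.

By \eqref{eq:LRR}, $\max_{\mathcal K}|f|\ge e^{-Ck}$. Together with Lemma \ref{lem:ana}, this allows us to apply Lemma \ref{lem:slow} to $e^{-Ck}f(x_0+r_0\,\cdot)$. For the nonnegative function
\[
\Theta(x)=\sum_{j\ge0,\ 2^j\le r_0K}2^{-j}\log\frac{M_{2^j/K}f(x)}{|f(x)|},
\]
we find
\[
\int_{\mathcal K}\big|\log|f|\big|\,dx\le Ck,\qquad\int_{\mathcal K}\Theta\,dx\le CkK^{-\gamma}\sum_{j\ge0}2^{-j(1-\gamma)}\le CkK^{-\gamma}.
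\]
By Chebyshev's inequality there is $x_*\in S'\cap\mathcal K$ such that
\begin{equation}\label{eq:point}
|f(x_*)|\ge e^{-Ck},\qquad\Theta(x_*)\le\eta_k:=CkK^{-\gamma}.
\end{equation}
Note that $\eta_k\to0$. Using the least $j\ge0$ with $2^j\ge K|\zeta|_\infty$, we deduce
\begin{equation}\label{eq:growth}
|f(x_*+\zeta)|\le|f(x_*)|\exp\big(\eta_k\max\{1,2K|\zeta|_\infty\}\big),\qquad\zeta\in\mathbb C^n,\ |\zeta|_\infty\le r_0/2 .
\end{equation}

{\bf Step 2}. We test $qf$ against a bump function.

The function $f(x_*+\zeta/K)/f(x_*)=1+\sum_{\alpha\ne0}c_\alpha\zeta^\alpha$ is bounded by $e^{\eta_k}$ on the unit polydisc, by the term $j=0$ of $\Theta$. Parseval's identity gives $\sum_{\alpha\neq0}|c_\alpha|^2\le e^{2\eta_k}-1$. Hence
\[
|f(x)/f(x_*)-1|\le C\eta_k^{1/2}\qquad\text{for }|x-x_*|\le1/(2K).
\]
Fix $0\le\varphi\in C_0^\infty(\mathcal B_{1/2}(0))$ with integral one, and put $\varphi_K(x)=K^n\varphi(K(x-x_*))$. Since $q\ge\sigma-2\chi_{G\setminus S}$, \eqref{eq:dens} yields
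\begin{equation}\label{eq:bump}
|(qf,\varphi_K)|\ge(\sigma-o(1))\,|f(x_*)| .
\end{equation}

{\bf Step 3}. We remove the high frequencies of $\varphi_K$.

Let $\varrho$ be as in Lemma \ref{lem:CT}. We use \eqref{eq:growth} for $|x-x_*|\le r_0/2$ and $\|f\|=1$ elsewhere. For large $k$ this gives
\[
\|\varrho^{-1}f\|\le CK^{-n/2}|f(x_*)|+e^{-Kr_0/2}\le CK^{-n/2}|f(x_*)|,
\]
where the last step uses \eqref{eq:point} and $K=k^{1+\eps/3}$. Put $\widetilde\varphi=\exp(-(L^{-4}\cA)^N)\varphi_K$. Then $\varphi_K-\widetilde\varphi=\Psi(L^{-4}\cA)L^{-4}\Delta^2\varphi_K$, and $\varrho\le C$ on the support of $\varphi_K$. By Lemma \ref{lem:CT},
\[
|(qf,\varphi_K-\widetilde\varphi)|\le C\|\varrho^{-1}f\|\,L^{-4}K^{4+n/2}\le C(K/L)^4|f(x_*)|=o(1)\,|f(x_*)| .
\]
With \eqref{eq:bump} and \eqref{eq:point}, we obtain $|(qf,\widetilde\varphi)|\ge\frac\sigma2e^{-Ck}$ for large $k$.

On the other hand, $\|\widetilde\varphi\|\le CK^{n/2}$ and
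\[
\|(1-\Pi_{k^{1+\eps}})\widetilde\varphi\|\le CK^{n/2}\exp\big(-(k^{1+\eps}/L)^{4N}\big)\le CK^{n/2}e^{-k^2}.
\]
Consequently
\[
\frac\sigma2e^{-Ck}\le CK^{n/2}\big(\|\Pi_{k^{1+\eps}}(qf)\|+e^{-k^2}\big),
\]
and \eqref{eq:spec} follows.
\end{proof}

\section{Proof of the observability estimate}\label{sec:obs}

\subsection{Deterministic couplings without a sign condition}

Suppose that Assumption \ref{as:det} and \eqref{eq:cond} hold. Then
\[
J=\{t\in(0,T):\|q_i(t)\|>0\text{ for all }i\}
\]
has positive measure. Replacing $z_j$ by $\exp(\int_0^ta_{jj}(r)\,dr)z_j$ removes the diagonal of $A$ and multiplies the other coefficients by bounded positive functions of $t$. So we assume that $a_{jj}=0$.

Let $U(t,\tau)$ be the evolution operator of $v_t+\Delta^2v+A^\top v=0$, and let
\[
\HH_j=\{w\in\HH:w_i=0\text{ for }i>j\}.
\]
The structure of $A$ and $B$ shows that, for $w\in\HH_j$,
\begin{align}
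&U(t,\tau)w\in\HH_j,\qquad(U(t,\tau)w)_j=e^{-(t-\tau)\cA}w_j,\label{eq:strA}\\
&B(t)^\top w\in\HH_{j+1},\qquad(B(t)^\top w)_{j+1}=q_j(t)w_j\qquad(j<m).\label{eq:strB}
\end{align}
We define admissible families of seminorms on $\HH$ by descending induction on $j$:
\[
\pi^m_t(w)=\|\chi_{G_0}w_m\|,\qquad p^j_\tau(w)^2=\int_\tau^T\pi^j_t(U(t,\tau)w)^2dt,\qquad\pi^{j-1}_t(w)=p^j_t(B(t)^\top w).
\]
Repeated use of Lemma \ref{lem:ito} gives $\E\int_0^T\pi_t^j(z(t))^2dt\le\cO$, and hence
\begin{equation}\label{eq:seen}
\E\,p^j_\tau(z(\tau))^2\le\cO,\qquad1\le j\le m,\quad0\le\tau\le T .
\end{equation}
The definition also gives
\begin{equation}\label{eq:mono}
p^j_t(U(t,\tau)w)\le p^j_\tau(w)\le C\|w\|,\qquad\tau\le t .
\end{equation}

The next two propositions are deterministic. In their proofs we use sets of times at which an inequality holds for all vectors and all $k\ge N$. Such sets are measurable, since it suffices to test rational $k$ and a countable dense set of vectors.

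\begin{proposition}\label{pr:low}
Let $1\le j\le m$ and $\beta>1$. For a.e.\ $\tau\in J$ there is $k_0$ such that
\begin{equation}\label{eq:low}
\|\Pi_kw_j\|\le e^{k^\beta}p^j_\tau(w)+e^{-k}\|w\|\qquad\text{for all }k\ge k_0,\ w\in\HH_j .
\end{equation}
\end{proposition}

\begin{proof}
We argue by descending induction on $j$, for all $\beta>1$ at once. Fix $1<\gamma<\beta$. We claim that for a.e.\ $t\in J$ there is an integer $N$ such that
\begin{equation}\label{eq:claim}
\|\Pi_kv_j\|\le e^{k^\gamma}\pi^j_t(v)+e^{Nk}\|(1-\Pi_k)v_j\|+e^{-k}\|v\|\qquad\text{for all }k\ge N,\ v\in\HH_j .
\end{equation}
For $j=m$ this follows from \eqref{eq:LRR}. For $j<m$, choose $\eps>0$ with $(1+\eps)^2<\gamma$, and put $K=k^{1+\eps}$. Theorem \ref{th:spec}, applied to $q_j(t)$, gives
\[
\|\Pi_kv_j\|\le e^{C(t)k}\big(\|\Pi_K(q_j(t)v_j)\|+C\|(1-\Pi_k)v_j\|\big).
\]
By \eqref{eq:strB}, we may apply the induction hypothesis, with exponent $1+\eps$, to $B(t)^\top v$. For large $k$ it gives
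\[
\|\Pi_K(q_j(t)v_j)\|\le e^{K^{1+\eps}}\pi^j_t(v)+Ce^{-K}\|v\| .
\]
These two inequalities imply \eqref{eq:claim}.

Let $J_N$ be the set of $t\in J$ at which \eqref{eq:claim} holds with a given $N$. Almost every $\tau\in J$ is a density point of some $J_N$. Fix such $\tau$ and $N$, and choose $L\ge3$ with $L^4/2-NL\ge3$. Let $h=k^{-3}$ and $v(t)=U(t,\tau)w$. For large $k$, the set $J_N\cap(\tau+h/2,\tau+h)$ has measure at least $h/4$. It therefore contains a time $t$ with
\[
\pi^j_t(v(t))^2\le4h^{-1}p^j_\tau(w)^2 .
\]
By \eqref{eq:strA},
\[
\|\Pi_{Lk}v_j(t)\|\ge e^{-k}\|\Pi_kw_j\|,\qquad\|(1-\Pi_{Lk})v_j(t)\|\le e^{-L^4k/2}\|w\| .
\]
Now \eqref{eq:claim}, with $Lk$ in place of $k$, yields
\[
\|\Pi_kw_j\|\le2k^{3/2}e^{k+(Lk)^\gamma}p^j_\tau(w)+Ce^{-2k}\|w\| .
\]
This proves \eqref{eq:low}.
\end{proof}

We next remove the restriction $w\in\HH_j$. Put $p_\tau=\sum_{j=1}^mp^j_\tau$.

\begin{proposition}\label{pr:full}
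Let $\beta>1$. For a.e.\ $\tau\in J$ there is $k_0>(T-\tau)^{-1/3}$ such that
\[
\|U(\tau+k^{-3},\tau)w\|\le e^{k^\beta}p_\tau(w)+e^{-k}\|w\|\qquad\text{for all }k\ge k_0,\ w\in\HH .
\]
\end{proposition}

\begin{proof}
Let $h=k^{-3}$, $v(t)=U(t,\tau)w$ and $R_jv=(0,\dots,0,v_j,\dots,v_m)$. The components $v_j,\dots,v_m$ solve a closed system, so $\|R_jv(t')\|\le C\|R_jv(t)\|$ for $t'\ge t$. We prove by descending induction that, for every $\beta>1$, a.e.\ $\tau\in J$ and all large $k$,
\begin{equation}\label{eq:ind}
\|R_jv(\tau+h)\|\le e^{k^\beta}p_\tau(w)+e^{-k}\|w\| .
\end{equation}
This is trivial for $j=m+1$, where $R_{m+1}=0$.

Suppose that it holds for $j+1$. Choose $\gamma>1$ with $\gamma^3<\beta$. Almost every $\tau\in J$ is a density point of a set on which \eqref{eq:low} holds with exponent $\gamma$ and a common $k_0$. For large $k$, pick $t\in(\tau+h/4,\tau+h/2)$ in this set. Put $K=k^{\gamma^2}$, so that $K^{-3}\le h/4$. The induction hypothesis, with exponent $\gamma$ and parameter $K$, gives
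\[
\|R_{j+1}v(t)\|\le C\big(e^{K^\gamma}p_\tau(w)+e^{-K}\|w\|\big).
\]
Apply \eqref{eq:low} at time $t$ to $v(t)-R_{j+1}v(t)\in\HH_j$. By \eqref{eq:mono},
\[
\|\Pi_{2k}v_j(t)\|\le e^{(2k)^\gamma}\big(p_\tau(w)+C\|R_{j+1}v(t)\|\big)+Ce^{-2k}\|w\| .
\]
Since $\tau+h-t\ge h/2$, Duhamel's formula for $v_j$ gives
\[
\|R_jv(\tau+h)\|\le\|\Pi_{2k}v_j(t)\|+Ce^{-8k}\|w\|+C\|R_{j+1}v(t)\| .
\]
Combining the three inequalities, we get
\[
\|R_jv(\tau+h)\|\le Ce^{(2k)^\gamma+k^{\gamma^3}}p_\tau(w)+C\big(e^{(2k)^\gamma-k^{\gamma^2}}+e^{-2k}\big)\|w\| .
\]
This implies \eqref{eq:ind} for large $k$. The case $j=1$ is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:obs} under Assumption \ref{as:det}]
Take $\beta=2$ in Proposition \ref{pr:full}, and choose $J_0\subset J$ of positive measure on which a common $k_0$ works. Let $\tau\in J_0$ and $h\le k_0^{-3}$. The It\^o isometry, \eqref{eq:energy} and \eqref{eq:seen} give
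\begin{align*}
\cN(\tau+h)&=\E\|U(\tau+h,\tau)z(\tau)\|^2+\E\int_\tau^{\tau+h}\|U(\tau+h,t)B(t)^\top z(t)\|^2dt\\
&\le2m^2e^{2h^{-2/3}}\cO+\big(2e^{-2h^{-1/3}}+Ch\big)\cN(\tau).
\end{align*}
For small $h$ this gives \eqref{eq:step} with $\beta_0=0$ and $\beta_1=3/4$. Lemma \ref{lem:iter} completes the proof.
\end{proof}

\subsection{Random couplings}

We first localize Lemma \ref{lem:carl} in time. The next statement holds for all $m\ge1$ and all bounded adapted $A$ and $B$.

\begin{proposition}\label{pr:cut}
Let $\omega$ and $\theta$ be as in Lemma \ref{lem:carl}. There are $L,C_0\ge1$ such that the following holds for large $s$, $h=Ls^{-2}$ and $0\le\tau\le T-h$. There is a deterministic Lipschitz function $\zeta:[\tau,\tau+h]\to[0,1]$, vanishing at both ends, such that every solution of the equations in \eqref{eq:adj} on $[\tau,\tau+h]$ satisfies
\begin{equation}\label{eq:cut}
e^{-C_0s}\cN(\tau+h)^{1/2}\le\cX\le Cs^{1/2}\tn{\chi_\omega\theta Z}+Ce^{-(C_0+1)s}\cN(\tau)^{1/2}.
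\end{equation}
Here $Z=\zeta z$, $F=\zeta'z-A^\top Z$ and
\[
\cX=\tn{\theta Z}+s^{-2}\tn{\Delta(\theta Z)}+s^{-3}\tn{\theta F}.
\]
\end{proposition}

\begin{proof}
For any such $\zeta$ we have $dZ+\Delta^2Z\,dt=F\,dt-B^\top Z\,dW(t)$. By Lemma \ref{lem:carl}, there is $C_2\ge1$, independent of $\zeta$, with
\[
\cX\le C_2\big(s^{-3}\tn{\theta F}+s^{-1}\tn{\theta Z}+s^{1/2}\tn{\chi_\omega\theta Z}\big).
\]
Put $c=1/(2C_2)$, $C_0=1+\max\psi$, $L=2(C_0+1)/c$, $t_*=\tau+h/2$ and
\[
\zeta(t)=e^{-cs^3|t-t_*|}-e^{-(C_0+1)s}.
\]
Then $\zeta$ vanishes at both ends, and $|\zeta'|=cs^3(\zeta+e^{-(C_0+1)s})$ a.e. Since $\theta\le1$, \eqref{eq:energy} gives
\[
s^{-3}\tn{\theta F}\le(c+Cs^{-3})\tn{\theta Z}+Ce^{-(C_0+1)s}\cN(\tau)^{1/2}.
\]
The upper bound in \eqref{eq:cut} follows by absorption. The lower bound follows from \eqref{eq:energy}, because $\theta\ge e^{-(C_0-1)s}$ and $\zeta\ge1/2$ for $|t-t_*|\le s^{-3}$.
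\end{proof}

\begin{proof}[Proof of Theorem \ref{th:obs} under the hypotheses of Theorem \ref{th:ran}]
In case (i), replace $G_1$ by $G_1\cap G_0$. Choose a ball $\omega$ and $\rho\in C_0^\infty(G_1)$ with $0\le\rho\le1$ and $\rho=1$ on $\omega$. Let $0<\tau<T/2$, and use the notation of Proposition \ref{pr:cut}. The diffusion term of $Z_2$ is
\[
g=-b_{12}Z_1-b_{22}Z_2 .
\]
Put $K=s^{13/10}$, and let $P$ be the Fourier projection of $L^2(\R^n)$ onto the frequencies $|\xi|\le K$. Products with $\rho$ are extended by zero to $\R^n$.

{\bf Step 1}. We bound the local term in \eqref{eq:cut} by means of
\[
\mathcal Y=\tn{P(\rho\theta Z_2)}+\tn{P(\rho\theta g)}.
\]
By Plancherel's theorem, for $i=1,2$,
\[
\tn{(1-P)(\rho\theta Z_i)}\le K^{-2}\tn{\Delta(\rho\theta Z_i)}\le Cs^{-3/5}\cX .
\]
Write $X_i=\tn{\rho\theta Z_i}$. Then $X_2\le\mathcal Y+Cs^{-3/5}\cX$. By Assumption \ref{as:ran} and the bound $\tn{\rho\theta g}\le C(X_1+X_2)$,
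\[
\sigma X_1^2\le\Big|\E\int(\rho\theta g,\rho\theta Z_1)\,dt\Big|+CX_1X_2\le\mathcal YX_1+C(X_1+X_2)s^{-3/5}\cX+CX_1X_2 .
\]
Young's inequality now gives
\begin{equation}\label{eq:local}
\tn{\chi_\omega\theta Z}\le X_1+X_2\le C\mathcal Y+Cs^{-3/5}\cX .
\end{equation}

{\bf Step 2}. We prove that
\begin{equation}\label{eq:Y}
\mathcal Y\le e^{Cs^{29/10}}\cO^{1/2}+Cs^{-3/5}\cX .
\end{equation}
Since $K\ge s$, we have $\|\theta^{-1}\Delta^2(\rho\theta P\varphi)\|\le CK^4\|\varphi\|$ for $\varphi\in L^2(\R^n)$. By duality,
\begin{equation}\label{eq:bern}
\|P(\rho\theta\Delta^2v)\|\le CK^4\|\theta v\|,\qquad v\in L^2(G).
\end{equation}

In case (i), the process $P(\rho\theta Z_2)$ satisfies $\tn{P(\rho\theta Z_2)}\le\cO^{1/2}$ and vanishes at $\tau$ and $\tau+h$. Its diffusion term is $P(\rho\theta g)$. Its drift is $D=P(\rho\theta(F_2-\Delta^2Z_2))$, and $\tn{D}\le CK^4\cX$ by \eqref{eq:bern}. It\^o's formula gives
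\[
\tn{P(\rho\theta g)}^2=-2\,\E\int(P(\rho\theta Z_2),D)\,dt\le CK^4\cO^{1/2}\cX,
\]
and \eqref{eq:Y} follows from Young's inequality.

In case (ii), let $V(r,t)$ be the evolution operator of the deterministic equation $v_r+\Delta^2v+a_{22}v=0$, and put
\[
p_t(w)^2=\int_t^T\|\chi_{G_0}V(r,t)w\|^2dr .
\]
Since $a_{12}=0$, Lemma \ref{lem:ito} applies to $z_2$. As $0\le\zeta\le1$, it gives
\begin{equation}\label{eq:seen2}
\E\int_\tau^{\tau+h}\big(p_t(Z_2(t))^2+p_t(g(t))^2\big)dt\le C\cO .
\end{equation}
Apply Proposition \ref{pr:cut} to the scalar deterministic equation, with $G_0$ as observation set and the corresponding weight. For small $\delta>0$ and $t\le T-\delta$, we obtain
\begin{equation}\label{eq:detobs}
\|V(t+\delta,t)w\|\le e^{C\delta^{-1/2}}p_t(w)+Ce^{-\delta^{-1/2}}\|w\|,\qquad w\in L^2(G).
\end{equation}
Take $\delta=s^{-29/5}$. Since $s^4\delta\le1$, \eqref{eq:garding} and Gronwall's inequality give $\|\theta V(r,t)w\|\le C\|\theta w\|$ for $t\le r\le t+\delta$. Integrating the equation and using \eqref{eq:bern}, we get
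\[
\big\|P\big(\rho\theta(V(t+\delta,t)w-w)\big)\big\|\le C\delta K^4\|\theta w\|=Cs^{-3/5}\|\theta w\| .
\]
Moreover $\delta^{-1/2}=s^{29/10}$ and $\|w\|\le e^{Cs}\|\theta w\|$. Hence \eqref{eq:detobs} implies
\[
\|P(\rho\theta w)\|\le e^{Cs^{29/10}}p_t(w)+Cs^{-3/5}\|\theta w\| .
\]
This holds for every $w\in L^2(G)$, so we may insert $w=Z_2(t)$ and $w=g(t)$. Together with \eqref{eq:seen2}, this proves \eqref{eq:Y}.

{\bf Step 3}. We conclude.

By \eqref{eq:cut}, \eqref{eq:local} and \eqref{eq:Y},
\[
\cX\le e^{Cs^{29/10}}\cO^{1/2}+Cs^{-1/10}\cX+Ce^{-(C_0+1)s}\cN(\tau)^{1/2}.
\]
For large $s$ the middle term is absorbed. The lower bound in \eqref{eq:cut} then gives
\[
\cN(\tau+h)\le Ce^{-2s}\cN(\tau)+e^{Cs^{29/10}}\cO,\qquad s=(L/h)^{1/2}.
\]
For small $h$, this gives \eqref{eq:step} with $J_0=(0,T/2)$, $\beta_0=1/2$ and any $\beta_1\in(29/20,3/2)$. Lemma \ref{lem:iter} yields \eqref{eq:obs}.
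\end{proof}

\section{Proof of the controllability results}\label{sec:null}

For solutions of \eqref{eq:sys} and \eqref{eq:adj}, It\^o's formula gives
\begin{equation}\label{eq:dual}
\E(y^T,z(T))-(y(0),z^0)=\E\int_0^T\!\!\int_{G_0}uz_m\,dx\,dt .
\end{equation}
Call a solution of \eqref{eq:adj} \emph{invisible} if $\cO=0$ and $\cN(T)>0$. If one exists, then \eqref{eq:sys} is not null controllable. Indeed, for $y^T=z(T)$, identity \eqref{eq:dual} gives $(y(0),z^0)=\cN(T)>0$ for every control.

\begin{proof}[Proof of Theorems \ref{th:det} and \ref{th:ran}]
Let $y^T$ be given. By Theorem \ref{th:obs}, the map $\chi_{G_0}z_m\mapsto\E(y^T,z(T))$ is a well defined bounded linear functional on a subspace of $L^2_{\mathbb F}(0,T;L^2(G_0))$. By the Hahn--Banach and Riesz theorems it is represented by some $u$ in this space. For this control, \eqref{eq:dual} gives $(y(0),z^0)=0$ for all $z^0\in\HH$. Thus $y(0)=0$.

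It remains to prove the last assertion of Theorem \ref{th:det}. If $m=2$, or if the couplings do not depend on $t$, then \eqref{eq:cond} holds exactly when no $q_i$ is zero. Suppose that $q_i=0$, and take $z^0=\phi_1e_i$. The components $z_{i+1},\dots,z_m$ solve a closed system with zero initial data, so they vanish. Taking expectations in the equation for $z_i$, we find
\[
\E z_i(T)=\exp\Big(-\mu_1T-\int_0^Ta_{ii}(t)\,dt\Big)\phi_1\ne0 .
\]
Hence $z$ is invisible.
\end{proof}

For three equations with time-dependent couplings, it is not enough that each coupling be nonzero. Let $A=0$, $q_1=\chi_{\{t>T/2\}}$ and $q_2=\chi_{\{t<T/2\}}$, and let the other entries of $B$ vanish. The solution with $z^0=\phi_1e_1$ has $z_2=0$ up to time $T/2$. Hence $z_3=0$ on $[0,T]$, and $z$ is invisible.

For Theorem \ref{th:neg} we need the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:ex}
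There are $b,g\in L^\infty_{\mathbb F}(0,T;L^\infty(\R))$ and an adapted process $v$, bounded in $C^4(\R)$, such that
\[
dv+v_{xxxx}\,dt=bv\,dt+g\,dW(t).
\]
Moreover, $v=g=0$ for $|x|\ge1$, and on a deterministic neighborhood of $x=0$, $g$ vanishes and $v$ equals a deterministic positive constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:neg}]
On an interval, the first clamped eigenfunction $\phi_1$ can be chosen positive. Take $a_{11}=-\mu_1$ and $a_{21}=b_{11}=b_{21}=0$. Then $z_1=\phi_1$ solves the first equation of \eqref{eq:adj}. The second equation reads
\[
dz_2+\partial_x^4z_2\,dt=-(a_{12}\phi_1+a_{22}z_2)\,dt-(b_{12}\phi_1+b_{22}z_2)\,dW(t).
\]
For (a), choose $v\in C_0^\infty(-1,1)$ with $v=1$ near $0$, and set
\[
a_{12}=-v_{xxxx}/\phi_1,\qquad a_{22}=0,\qquad b_{12}=v,\qquad b_{22}=-\phi_1 .
\]
For (b), take $v,b,g$ from Lemma \ref{lem:ex}, and set
\[
a_{12}=0,\qquad a_{22}=-b,\qquad b_{12}=v-g/\phi_1,\qquad b_{22}=-\phi_1 .
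\]
In both cases the coefficients are bounded, $b_{12}$ is a positive constant near $0$, and $(\phi_1,v)$ is an invisible solution.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:ex}}

As in the classical counterexamples to unique continuation \cite{Plis}, we place waves of increasing frequency on shrinking intervals. Here the waves are built from $\cos(kx+\sqrt2k^2W(t))$, for which the It\^o correction cancels the fourth derivative. For an $x$-dependent It\^o process $X$, let $\mathcal LX$ be the sum of its drift and $X_{xxxx}$. We shall construct $v$ with $|\mathcal Lv|\le C|v|$.

{\bf Step 1}. We define a partition of unity.

Let $\eta\in(0,1/4)$ be small and $\kappa\ge1$ be large; they will be chosen in this order. In this appendix $C$ may depend on $\eta$, but not on $\kappa$, $j$, time or the sample point. For $j\in\mathbb Z$, put
\[
x_j=\operatorname{sgn}(j)(1-2^{-|j|}),\qquad k_j=\kappa4^{|j|},\qquad\eps_j=k_j^{-5}.
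\]
Let $\Phi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$, with $\Phi(r)=r$ on $[\eta,1-\eta]$. Define smooth functions $\rho_j$, supported in $[x_{j-1},x_{j+1}]$, by
\[
\rho_{j+1}(x)=1-\rho_j(x)=\Phi\Big(\frac{x-x_j}{x_{j+1}-x_j}\Big),\qquad x_j\le x\le x_{j+1}.
\]
Let $I_j=\{\rho_j\ge1-\eta\}$ and $I_j'=\{\rho_j>1-2\eta\}$. The open intervals $I_j'$ are pairwise disjoint. In $(-1,1)\setminus\bigcup_jI_j$, every $\rho_i$ is locally affine.

{\bf Step 2}. We construct an approximate solution.

Put $X_0=\eps_0\rho_0$. For $j\ne0$, write $k=k_j$ and define
\[
\xi_0(t)=e^{i\sqrt2k^2W(t)},\qquad\xi_l(t)=k^4\int_0^te^{-k^4(t-r)}\xi_{l-1}(r)\,dr\quad(l\ge1),
\]
\[
\varphi_l=(1-k^{-4}\partial_x^4)^l(\rho_je^{ikx}),\qquad X_j=\eps_j\operatorname{Re}\sum_{l=0}^7\xi_l\varphi_l .
\]
We have $|\xi_l|\le1$, and the drift of $\xi_l$ is $k^4(\xi_{l-1}-\xi_l)$, where $\xi_{-1}=0$. Also $\partial_x^4\varphi_l=k^4(\varphi_l-\varphi_{l+1})$. The sum therefore telescopes:
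\[
\mathcal LX_j=-\eps_jk^4\operatorname{Re}(\xi_7\varphi_8).
\]
Since $\varphi_l=e^{ikx}\big(1-(1+(ik)^{-1}\partial_x)^4\big)^l\rho_j$, each of its terms contains at least $l$ derivatives of $\rho_j$. Hence $\varphi_8$ is supported in $\bigcup_iI_i$, and for $r\le5$ and $l\le8$,
\begin{equation}\label{eq:phi}
|\partial_x^r\varphi_l|\le Ck^r(2^{|j|}/k)^l,\qquad 2^{|j|}/k\le\min\{\kappa^{-1},k^{-1/2}\}.
\end{equation}

We say that a process has \emph{size $a$} on a subinterval of $[x_{j-1},x_{j+1}]$ if its $x$-derivatives of order $r\le4$ are bounded there by $Cak_j^r$, its diffusion term by $Cak_j^2$, and its drift by $Cak_j^4$. By the Leibniz and It\^o formulas, sizes multiply under products. A smooth function of processes of size $1$, with values in a fixed compact subset of its domain, has size $1$.

Put $X=\sum_jX_j$ and $F=\mathcal LX$. By \eqref{eq:phi}, on $[x_{j-1},x_{j+1}]$ the processes $X$, $X_x/k_j$ and $F$ have size $\eps_j$. Moreover $F=0$ outside $\bigcup_jI_j$.

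{\bf Step 3}. We correct the error at the zeros of $X$.

On $I_j'$, put $U=X/\eps_j$ and $V=X_x/(\eps_jk_j)$. The leading term of $X_j$ contributes to $(U,V)$ a vector of length $\rho_j>1-2\eta$. The leading terms of $X_{j\pm1}$ contribute at most $C_*\eta$, with an absolute constant $C_*$, because $\rho_{j\pm1}<2\eta$ and $k_{j\pm1}/k_j\in\{4,1/4\}$. All terms with a derivative of some $\rho_i$ contribute at most $C/\kappa$. Choosing $\eta$ small and then $\kappa$ large, we get $U^2+V^2\ge1/4$ on $I_j'$.

Define
\[
H=-\frac F{24k_j^4(U^4+V^4)},\qquad v=X+HU^4\qquad\text{on }I_j',
\]
and $v=X$ elsewhere. The process $H$ has size $\eps_jk_j^{-4}$ and is supported in $I_j$. In the expansion of $\mathcal L(HU^4)$, the only term without an undifferentiated factor $U$ is $24HU_x^4=24k_j^4HV^4$. The other terms are bounded by $C\eps_j|U|$. Thus on $I_j'$,
\[
|\mathcal Lv|\le\big|F+24k_j^4HV^4\big|+C\eps_j|U|=\frac{|F|\,U^4}{U^4+V^4}+C\eps_j|U|\le C|X| .
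\]
Also $|HU^4|\le Ck_j^{-4}|X|\le|X|/2$ if $\kappa$ is large. So $|\mathcal Lv|\le C|v|$ on each $I_j'$, while $\mathcal Lv=0$ elsewhere.

Finally, $v$ has size $k_j^{-5}$ on $[x_{j-1},x_{j+1}]$ and vanishes for $|x|\ge1$. Hence it is bounded in $C^4(\R)$, and its drift and its diffusion term $g$ are bounded. Near $x=0$ we have $v=\eps_0$ and $g=0$. Setting $b=\mathcal Lv/v$ where $v\ne0$, and $b=0$ elsewhere, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AL} F. Alabau-Boussouira and M. L\'eautaud, Indirect controllability of locally coupled wave-type systems and applications, \emph{J. Math. Pures Appl.} 99 (2013), 544--576.

\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence, \emph{J. Math. Anal. Appl.} 444 (2016), 1071--1113.

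\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BEM} S. Boulite, A. Elgrou and L. Maniar, Null controllability for cascade systems of coupled backward stochastic parabolic equations with one distributed control, arXiv:2411.09079.

\bibitem{BO} F. Boyer and G. Olive, Approximate controllability conditions for some linear 1D parabolic systems with space-dependent coefficients, \emph{Math. Control Relat. Fields} 4 (2014), 263--287.

\bibitem{CT} J.-M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, \emph{Comm. Math. Phys.} 34 (1973), 251--270.

\bibitem{DF} H. Donnelly and C. Fefferman, Nodal sets of eigenfunctions on Riemannian manifolds, \emph{Invent. Math.} 93 (1988), 161--183.

\bibitem{EOR} A. Elgrou, O. Oukdach and A. Rhandi, A hierarchical robust control strategy for stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equations, arXiv:2604.10714.

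\bibitem{F23} M. Fadili, Controllability of a backward stochastic cascade system of coupled parabolic heat equations by one control force, \emph{Evol. Equ. Control Theory} 12 (2023), 446--458.

\bibitem{F26} M. Fadili, A noncommutative Kalman condition for null controllability of backward stochastic parabolic systems, arXiv:2608.01836.

\bibitem{FM} M. Fadili and L. Maniar, Controllability of two stochastic backward parabolic heat equations coupled by their second state variable under one control force; cited as described in the introduction of \cite{F26}.

\bibitem{LRR} J. Le Rousseau and L. Robbiano, Spectral inequality and resolvent estimate for the bi-Laplace operator, \emph{J. Eur. Math. Soc.} 22 (2020), 1003--1094.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LLQW} Y. Li, Q. L\"u, M. Qian and Y. Wang, A geometric inverse source problem for stochastic parabolic equations, arXiv:2608.01351.

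\bibitem{Liu} X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 823--839.

\bibitem{LW} Q. L\"u and Y. Wang, Null controllability for fourth order stochastic parabolic equations, arXiv:2111.04406.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, Cham, 2021.

\bibitem{Miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.

\bibitem{Plis} A. Pli\'s, A smooth linear elliptic differential equation without any solution in a sphere, \emph{Comm. Pure Appl. Math.} 14 (1961), 599--617.

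\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.

\bibitem{Wang} Y. Wang, Null controllability for stochastic coupled systems of fourth order parabolic equations, \emph{J. Math. Anal. Appl.} (2024); arXiv:2311.18556.

\end{thebibliography}

\end{document}
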